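# Nonnegative Polynomials Have No Hyperbolic Lift Outside Hilbert's Cases, with an Application to Constructible Dilating Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conical regularization replaces the cone of nonnegative functions by a larger cone. We ask whether, on a space of polynomials, auxiliary variables and hyperbolic constraints can describe the original cone exactly. We prove that the cone of nonnegative forms of a given even degree has such a description only in Hilbert's three cases. This extends Scheiderer's theorem from semidefinite to hyperbolic programming. For polynomials of degree at least four in at least 15 variables, we exclude lifts by all finite-dimensional amenable cones. We then consider polynomials of a fixed degree at least four on a box of dimension $d>30$. A cone lying between the positive cone and its constructible $\varepsilon$-dilation needs at least $c\,\varepsilon^{-(d-30)/4}$ hyperbolic constraints of bounded degree, while $\mathcal O(\varepsilon^{-d/4})$ semidefinite constraints of bounded order suffice.

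## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a compact box with nonempty interior, let $U$ and $V$ be real Hilbert spaces, and let $K$ be the cone of nonnegative functions in $L^p(\Omega)$. Our starting point is the least-squares problem

$$
\text{Minimize } \frac12\|Su-z_d\|_V^2+\frac\kappa2\|u-u_d\|_U^2\quad\text{subject to } w-Gu\in K,\ u\in U, \tag{1.1}
$$

where $S$ and $G$ are bounded linear operators and $\kappa>0$. Since (1.1) may have no Lagrange multiplier, Khan and Sama [14] proposed to enlarge $K$ to a dilating cone. Seeking cones better suited to computation, Jadamba, Khan and Sama [13] obtained dilating cones by tilting each half-space in a representation of $K$.

Let $\Pi_m$ be the space of polynomials of degree at most $m$ on $\mathbb R^d$, let $K_m=K\cap\Pi_m$, and let $\beta(f)$ be the mean of $f$ over $\Omega$. For $p=\infty$ and $0<\varepsilon<1$, the constructible dilating cone of [13] meets $\Pi_m$ in

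$$
C_\varepsilon=\{f\in\Pi_m:(1-\varepsilon)f(x)+\varepsilon\beta(f)\ge0\text{ for every }x\in\Omega\}. \tag{1.2}
$$

Both $K_m$ and $C_\varepsilon$ are still given by infinitely many inequalities. This raises two questions. Can these inequalities be replaced by finitely many tractable conic constraints, if auxiliary variables are allowed? If not, how many constraints are needed for a cone between $K_m$ and $C_\varepsilon$?

We study these questions for hyperbolic constraints. They include linear, second-order cone and semidefinite constraints, and they come with explicit self-concordant barriers [11]. A cone described by finitely many of them, with auxiliary variables, is called a *hyperbolic shadow* (Definition 2.2).

The closest earlier result is due to Scheiderer [28]. He disproved the Helton–Nie conjecture by showing that the cone of nonnegative forms has a semidefinite description only when every such form is a sum of squares. His argument takes square roots of matrices, an operation that general hyperbolicity cones lack. These cones need not be spectrahedral [23]. The cone of [23] does have a semidefinite lift [24], as do smooth hyperbolicity cones [21], but we know of no such result in general. Moreover, hyperbolic programming can certify the nonnegativity of polynomials that are not sums of squares [26]. Ng and Saunderson [22] found limits to particular certificates of this kind, and [2, 27] give lower bounds for the order or degree of the individual constraints in a lift. We are not aware of an earlier example of a closed convex semialgebraic cone that is not a hyperbolic shadow.

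In this work, we prove that $K_m$ and $C_\varepsilon$ are not hyperbolic shadows if $d\ge2$ and $m\ge6$, or if $d\ge3$ and $m\ge4$. We also determine exactly which cones of nonnegative forms are hyperbolic shadows (Theorem 3.1 and Corollary 3.2). The key is a quadratic estimate for the faces of a hyperbolicity cone (Proposition 2.4), which takes the place of the square root. The idea of rescaling a polynomial near a generic point comes from [28]. The use of zero sets as an obstruction goes back to Hilbert and Robinson (see [25]).

For $d\ge15$ and $m\ge4$, we show that $K_m$ is not a linear image of any finite-dimensional amenable cone (Theorem 3.5). Amenability is the facial error bound that Lourenço [18] introduced to obtain stability estimates without a constraint qualification. Thus no exact finite-dimensional lift of $K_m$ has this error bound.

For the second question, let $m\ge4$ and let the degree of each constraint be bounded. We prove that $c\,\varepsilon^{-(d-30)/4}$ hyperbolic constraints are necessary when $d>30$ (Theorem 4.3). On the other hand, $\mathcal O(\varepsilon^{-d/4})$ semidefinite constraints of order at most $\binom{d+2}{2}$ are sufficient (Theorem 4.5). The constant in the lower bound depends on the degree bound, and we do not obtain a rate in terms of the total degree. The proof uses factorizations of slack functions [10, 29]. Smoothing such factors, or approximating them by polynomials, is also the strategy of [7, 15, 30], where the number of variables tends to infinity. Here that number is fixed and $\varepsilon\to0$.

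We end with some notation. We write $\mathcal P_m\subset K_m$ for the cone of polynomials in $\Pi_m$ that are nonnegative on all of $\mathbb R^d$. The dual of a cone $\Lambda$ is $\Lambda^*$, and $\succeq$ is the semidefinite order. The spaces $E,E_i$ are real and finite-dimensional. The letter $c$ stands for a positive constant that may change from line to line. We use two facts about semialgebraic sets [6]. A semialgebraic family of nonempty sets has a semialgebraic selection. For each $r$, a semialgebraic map on a ball is of class $C^r$ on some smaller ball.

## 2. Hyperbolicity cones and their shadows

A form $q$ of degree $k\ge1$ on $E$ is *hyperbolic* with respect to $e\in E$ if $q(e)>0$ and, for each $y\in E$, all roots of $\lambda\mapsto q(\lambda e-y)$ are real. These roots $\lambda_1(y)\ge\dots\ge\lambda_k(y)$ are the eigenvalues of $y$. The *hyperbolicity cone* of $q$ is
$$\Lambda=\Lambda(q)=\{y:\lambda_k(y)\ge0\},$$
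and we say that it has degree at most $k$.

We recall some standard facts [3, 9]. The cone $\Lambda$ is closed and convex, and its interior is $\{\lambda_k>0\}$. The form $q$ is hyperbolic with respect to every interior point, with the same cone, and it is constant along $\Lambda\cap(-\Lambda)$. The function $\|y\|_e=\max_i|\lambda_i(y)|$ is a seminorm, and $\|y\|_e\le\delta$ exactly when $\delta e\pm y\in\Lambda$. The trace
$$\operatorname{tr}y=\sum_i\lambda_i(y)=Dq(e)y/q(e)$$
is linear, and $\sum_i\lambda_i(y)^2$ is a quadratic form.

We also need the solution of the Lax conjecture.

**Theorem 2.1** ([12, 16]). *For any $y,z\in E$ there are real symmetric $k\times k$ matrices $Y,Z$ such that*
$$q(\alpha_0e+\alpha_1y+\alpha_2z)=q(e)\det(\alpha_0I+\alpha_1Y+\alpha_2Z)\quad\text{for all }\alpha\in\mathbb R^3 .$$

In particular, a linear combination of $e,y,z$ has the same eigenvalues as the corresponding combination of $I,Y,Z$.

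**Definition 2.2.** A cone $C$ is *described by $N$ hyperbolic constraints of degree at most $k$* if
$$
C=\{\Phi y: y\in E,\ L_iy\in\Lambda_i\text{ for }i=1,\dots,N\}, \tag{2.1}
$$
where $N\ge1$, the maps $\Phi$ and $L_i\colon E\to E_i$ are linear, and each $\Lambda_i\subset E_i$ is a hyperbolicity cone of degree at most $k$. We call $C$ a *hyperbolic shadow* if this holds for some $N$ and $k$.

No bound is placed on the dimensions of $E$ and $E_i$. Products of hyperbolicity cones are hyperbolicity cones. Every nonzero face of a hyperbolicity cone, and hence every nonzero linear section, is a hyperbolicity cone in its span, apart from the trivial case of a linear subspace [20]. Therefore a nonzero pointed hyperbolic shadow has the form $\Phi(\Lambda)$ for a single hyperbolicity cone $\Lambda$.

For $b\in\Lambda$, let $\gamma(b)$ be the smallest positive eigenvalue of $b$. We set $\gamma(b)=1$ if there is none.

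**Lemma 2.3.** *Let $\delta\ge0$.*

(i) *Let $w\in\Lambda$ and $y\in E$ satisfy $Rw\pm y\in\Lambda$ for some $R>0$. If $y+\delta e\in\Lambda$, then $y+\delta w/\gamma(w)\in\Lambda$.*

(ii) *If $b,b'\in\Lambda$ and $\|b-b'\|_e\le\delta$, then $2\|b'\|_e\,b'+2\delta^2e-\gamma(b)\,b\in\Lambda$.*

*Proof.* Each assertion involves only $e$ and two other vectors. By Theorem 2.1, it suffices to prove it for symmetric matrices with $e=I$.

(i) Since $RW\pm Y\succeq0$, the matrix $Y$ vanishes on $\ker W$. Let $J$ be the orthogonal projection onto the range of $W$. Then
$$Y=JYJ\succeq-\delta J\succeq-\delta W/\gamma(w).$$

(ii) For a unit vector $\xi$,
$$
\gamma(b)\,\xi^TB\xi\le|B\xi|^2\le2|B'\xi|^2+2\delta^2\le2\|B'\|\,\xi^TB'\xi+2\delta^2. \qquad\square
$$

A closed convex cone $\Lambda$ is *amenable* [18] if, for each face $F$, there is a constant $c$ such that
$$
\operatorname{dist}(y,F)\le c\operatorname{dist}(y,\Lambda)\quad\text{for every }y\in\operatorname{span}F. \tag{2.2}
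$$
Taking $w$ in the relative interior of $F$, Lemma 2.3(i) is the theorem of [20] that hyperbolicity cones are amenable. Combining it with part (ii) gives our main tool.

**Proposition 2.4.** *Let $\Lambda$ be a hyperbolicity cone, let $\alpha\in\Lambda^*$, let $F=\Lambda\cap\ker\alpha$, and let $w$ be in the relative interior of $F$. Then, for all $b\in\Lambda$ and $y\in\operatorname{span}F$,*
$$
\alpha(b)\le\frac{2\alpha(e)}{\gamma(b)}\Big(1+\frac{\|w\|_e}{\gamma(w)}\Big)^2\|b-y\|_e^2 .
$$

*Proof.* Put $\delta=\|b-y\|_e$. Then $y+\delta e\in\Lambda$, and $Rw\pm y\in F$ for large $R$. By Lemma 2.3(i), $b'=y+\delta w/\gamma(w)$ belongs to $\Lambda$. It satisfies $\alpha(b')=0$ and
$$\|b-b'\|_e\le\delta\big(1+\|w\|_e/\gamma(w)\big).$$
Now apply $\alpha$ to the element of $\Lambda$ given by Lemma 2.3(ii). $\square$

Next we show that lifts can be taken bounded. The proof uses the classical localization of a hyperbolic polynomial [1].

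**Lemma 2.5.** *Let $\{0\}\ne C\subset K_m$ be a hyperbolic shadow. There are a hyperbolicity cone $\Lambda\subset E$ and a linear map $\Phi$ such that $C\subset\Phi(\Lambda)\subset K_m$ and $\Lambda\cap\ker\Phi=\{0\}$. In particular, $\Phi(\Lambda)$ is closed and $\|y\|\le c\|\Phi y\|$ on $\Lambda$.*

*Proof.* Among the pairs $(\Lambda(q),\Phi)$ satisfying the two inclusions, choose one with $\dim E$ minimal. Suppose that $0\ne v\in\Lambda\cap\ker\Phi$.

Let $j$ be the degree of $q(y+tv)$ in $t$, and let $q_v(y)$ be the coefficient of $t^j$. Then $q_v$ is a nonzero form that is invariant under translation by $v$. As $t\to\infty$, we have $t^{-j}q(\cdot+tv)\to q_v$ locally uniformly on the complexification of $E$.

The form $q$ has no zero with real part in $\operatorname{int}\Lambda$. By Hurwitz's theorem, neither has $q_v$. It follows that $q_v(e)>0$, that $q_v(\lambda e-y)$ has only real roots for $y\in E$, and that these roots are nonnegative for $y\in\Lambda$.

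Now let $y\in E$ be such that $q_v(\lambda e-y)$ has no root $\lambda\le0$. The smallest eigenvalue $\lambda_k(y+tv)$ is nondecreasing in $t$. If its limit is finite, that limit is a root of $q_v(\lambda e-y)$ and is therefore positive. Hence $y+tv\in\Lambda$ for large $t$, and $\Phi y\in K_m$.

Since $K_m$ is pointed and $\Phi\ne0$, this shows that $q_v$ is not constant. Thus $q_v$ is hyperbolic and $\Lambda\subset\Lambda(q_v)$. Since $K_m$ is closed, $\Phi(\Lambda(q_v))\subset K_m$. Both $q_v$ and $\Phi$ descend to $E/\mathbb Rv$, which contradicts minimality.

The last assertion follows from the compactness of the unit sphere. $\square$

We close the section with two known nonnegative forms (see [5, 25]) and verify the properties that we need.

**Example 2.6.** (a) Robinson's sextic is
$$
x^6+y^6+z^6-x^4(y^2+z^2)-y^4(x^2+z^2)-z^4(x^2+y^2)+3x^2y^2z^2 .
$$
It is nonnegative by Schur's inequality. It vanishes at $(1,\pm1,0)$ and at the eight points $(x,y,1)$ with $(x,y)\in\{-1,0,1\}^2\setminus\{0\}$.

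No nonzero cubic form vanishes at these ten points. Indeed, the product of the second differences in $x$ and in $y$ annihilates cubics, so such a form also vanishes at $(0,0,1)$. It therefore equals $c_1(x^3-xz^2)+c_2(y^3-yz^2)$. The points $(1,\pm1,0)$ then give $c_1=c_2=0$.

(b) Identify $\mathbb R^4$ with $\{t\in\mathbb R^5:\sum t_i=0\}$, and put
$$
P(t)=30\sum t_i^4-7\Big(\sum t_i^2\Big)^2. \tag{2.3}
$$
At a critical point of $\sum t_i^4$ on the unit sphere, the coordinates are roots of a cubic with no quadratic term. They therefore take two values, or three values with sum zero. Up to scaling and order, the critical points are
$$(4,-1,-1,-1,-1),\quad(1,-1,0,0,0),\quad(1,1,-1,-1,0),\quad(2,2,2,-3,-3).$$
The corresponding values of $\sum t_i^4/(\sum t_i^2)^2$ are $13/20$, $1/2$, $1/4$ and $7/30$. Thus $P\ge0$, and $P$ vanishes at the ten permutations $\omega_1,\dots,\omega_{10}$ of the last vector.

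The Gram matrix of the tensors $\omega_i\otimes\omega_i$ is $875I+25\mathbf 1\mathbf 1^T+375A$, where $A$ is the adjacency matrix of the Petersen graph. Since $A\succeq-2I$, this matrix is positive definite. The ten tensors thus span the ten-dimensional space of symmetric tensors, and no nonzero quadratic form vanishes at all the $\omega_i$.

From now on, $P$ denotes the form (2.3).

## 3. Exact representations

### 3.1. Lifts by hyperbolicity cones

**Theorem 3.1.** *Assume that $d\ge2$ and $m\ge6$, or that $d\ge3$ and $m\ge4$. Then no hyperbolic shadow $C\subset K_m$ contains $\mathcal P_m$ in its closure.*

*Proof.* In the first case let $j=3$ and take Robinson's form. In the second case let $j=2$ and take $P$. Dehomogenize the form, choosing a hyperplane at infinity that avoids the ten zeros and on which the form does not vanish identically. Regard the result as a polynomial $Q$ on $\mathbb R^d$, constant in any additional variables.

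Then $Q\ge0$, and its part $Q_0$ of degree $2j$ is nonzero. By Example 2.6, no nonzero element of $\Pi_j$ vanishes on the zero set of $Q$. Choose finitely many zeros $z_i$ of $Q$ with the same property.

Suppose that $C$ exists, and take $\Lambda\subset E$ and $\Phi$ from Lemma 2.5. Since $\Phi(\Lambda)$ is closed, it contains $\mathcal P_m$. For $x\in\Omega$, define
$$
\alpha_x(y)=(\Phi y)(x),\qquad F_x=\Lambda\cap\ker\alpha_x .
$$
Note that $\alpha_x\in\Lambda^*$. Fix an inner product on $E$, and let $R(x)$ be the orthogonal projection onto $(\operatorname{span}F_x)^\perp$.

The map $R$ is semialgebraic, and there is a semialgebraic selection $w(x)$ from the relative interior of $F_x$. Hence there is a ball in $\Omega$, with center $s$ say, on which $R$ is of class $C^{j+1}$ and $\|w(x)\|_e/\gamma(w(x))$ is bounded. For $x$ in this ball, Proposition 2.4 gives
$$
(\Phi b)(x)\le\frac{c}{\gamma(b)}\,|R(x)b|^2\quad\text{for every }b\in\Lambda. \tag{3.1}
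$$

For $r>0$, choose $b_r\in\Lambda$ with
$$
(\Phi b_r)(x)=r^{2j}Q\big((x-s)/r\big).
$$
As $r\to0$, these polynomials converge to $Q_0(\cdot-s)$. By Lemma 2.5, the vectors $b_r$ stay bounded. Along a sequence $r\to0$, they converge to some $b\in\Lambda$ with $\Phi b=Q_0(\cdot-s)$.

The functions $g_r(x)=R(x)b_r$ are uniformly bounded in $C^{j+1}$ near $s$. They vanish at the points $s+rz_i$, because $b_r\in F_{s+rz_i}$. Let $T_r$ be the Taylor polynomial of $g_r$ of degree $j$ at $s$. Then
$$T_r(s+rz_i)=\mathcal O(r^{j+1})\quad\text{for every }i.$$
By the choice of the $z_i$, all coefficients of $z\mapsto T_r(s+rz)$ are $\mathcal O(r^{j+1})$. Hence the derivatives of $g_r$ at $s$ of order at most $j$ are $\mathcal O(r)$.

Passing to the limit, we obtain $R(x)b=\mathcal O(|x-s|^{j+1})$. For this fixed vector $b$, (3.1) now yields
$$
0\le Q_0(x-s)\le c\,|x-s|^{2j+2}
$$
near $s$. This is impossible for a nonzero form of degree $2j$. $\square$

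**Corollary 3.2.** (i) *The cone of nonnegative forms of degree $2j\ge2$ in $\nu$ variables is a hyperbolic shadow if and only if $\nu\le2$, or $2j=2$, or $(\nu,2j)=(3,4)$.*

(ii) *Under the assumptions of Theorem 3.1, neither $K_m$ nor any of the cones $C_\varepsilon$ is a hyperbolic shadow.*

*Proof.* In the three listed cases, Hilbert's theorem (see [25]) says that every nonnegative form is a sum of squares. The cone is then a linear image of a semidefinite cone. In all other cases, dehomogenization identifies it with a cone $\mathcal P_{2j}$ covered by Theorem 3.1.

The theorem also covers $K_m$. Finally, the automorphism $f\mapsto(1-\varepsilon)f+\varepsilon\beta(f)$ of $\Pi_m$ maps $C_\varepsilon$ onto $K_m$. $\square$

### 3.2. Lifts by amenable cones

With more variables, the error bound (2.2) alone is enough for a contradiction.

**Lemma 3.3.** *Let $\Lambda\subset E$ be an amenable cone, and let $O\subset\mathbb R^4$ be an open ball. Let $\Phi$ map $E$ linearly into the polynomials on $\mathbb R^4$, with $\Phi y\ge0$ on $O$ for every $y\in\Lambda$. Then there is no $C^3$ map $B\colon O\to\Lambda$ such that $\Phi B(t)=P(\cdot-t)$ for all $t\in O$.*

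*Proof.* Suppose that $B$ exists. After a translation, $O$ is centered at the origin. The set
$$F=\{y\in\Lambda:(\Phi y)(0)=0\}$$
is a face of $\Lambda$, and it contains $B(\tau\omega_i)$ for all $i$ and all small $\tau$.

Modulo $\operatorname{span}F$, the homogeneous Taylor terms of $B$ of degrees $0,1,2$ therefore vanish at every $\omega_i$. By Example 2.6(b), they vanish identically. Thus $\operatorname{dist}(B(t),\operatorname{span}F)=\mathcal O(|t|^3)$. By (2.2), there is $B'(t)\in F$ with
$$B(t)-B'(t)=\mathcal O(|t|^3).$$

The polynomial $\Phi B'(t)$ has a local minimum at $0$, so its Hessian there is positive semidefinite. Consequently $\nabla^2P(t)\succeq-c|t|^3I$ for small $t$. Since $\nabla^2P$ is homogeneous of degree two, $P$ is convex. Its zero set is then convex and contains lines that span $\mathbb R^4$. This forces $P=0$, a contradiction. $\square$

For the rest of this section and in Section 4.1, put $n=d-4$. After an affine change of variables, we may take
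$$\Omega=[0,1]^n\times[-1,n+2]^4,$$
with points written as $(x,z)$. We use the nonnegative quartics
$$
f_{a,b}(x,z)=P(z-b-ax),\qquad a\in[0,1]^{4\times n},\quad b\in[0,1]^4. \tag{3.2}
$$
Averaging over $a$ or $x$ will produce smooth functions. The reason is the following standard estimate for Radon transforms.

**Lemma 3.4.** *For $0\ne\xi\in\mathbb R^4$, the operator from $L^2([0,1]^l)$ to $L^2([0,1]^{4\times l})$ with kernel $e^{i\xi\cdot ax}$ has norm at most $c_l|\xi|^{-l/2}$. The same bound holds for its adjoint, and for functions with values in a Euclidean space.*

*Proof.* The image of $g$ is $\hat g(-a^T\xi)$. When $a$ is uniformly distributed, $a^T\xi$ has density at most $|\xi|_\infty^{-l}$ on $\mathbb R^l$. Now use Plancherel's theorem. $\square$

**Theorem 3.5.** *Let $m\ge4$, and let $\mathcal P_m\subset C\subset K_m$.*

(i) *If $d\ge4$, then $C$ is not a linear image of a semialgebraic amenable cone.*

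(ii) *If $d\ge15$, then $C$ is not a linear image of any finite-dimensional amenable cone.*

Linear sections of amenable cones are amenable [19], so allowing additional linear equations changes nothing.

*Proof.* Suppose that $C=\Phi(\Lambda)$ with $\Lambda$ amenable.

(i) Choose semialgebraic lifts $B(t)\in\Lambda$ of $f_{0,t}$. They are of class $C^3$ on a ball in $[0,1]^4$. Restricting all polynomials to $x=0$ contradicts Lemma 3.3.

(ii) For each $R$, the parameters $(a,b)$ for which $f_{a,b}$ has a lift of norm at most $R$ form a closed set. By Baire's theorem, one of these sets contains a product $\mathcal A\times\mathcal B$ of open boxes. Choose a bounded Borel selection $B(a,b)\in\Lambda$ of lifts on this product, and extend it by zero. Put
$$
\tilde B(x,t)=\frac1{|\mathcal A|}\int_{\mathcal A}B(a,t-ax)\,da\in\Lambda .
$$
Taking the Fourier transform in $t$ and using Lemma 3.4, we get
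$$
\int_{[0,1]^n}\|\tilde B(x,\cdot)\|_{H^{n/2}(\mathbb R^4)}^2\,dx<\infty .
$$
Since $n\ge11$, we have $H^{n/2}(\mathbb R^4)\subset C^3$. Hence $\tilde B(x,\cdot)$ has a $C^3$ representative for almost every $x$.

Fix such an $x$ close to $0$. For $t$ near the center of $\mathcal B$, we have $t-ax\in\mathcal B$ for all $a\in\mathcal A$. Therefore
$$(\Phi\tilde B(x,t))(x,z)=P(z-t).$$
By continuity, the $C^3$ representative satisfies the same identity and takes values in $\Lambda$. This contradicts Lemma 3.3. $\square$

## 4. Size estimates for dilating cones

We now count the constraints needed for a cone $C$ with $K_m\subset C\subset C_\varepsilon$.

### 4.1. A lower estimate for hyperbolic constraints

In this subsection, $d>30$ and constants depend only on $d$ and the degree bound $k$. Let $D$ be the closed unit ball of $\mathbb R^4$. We first turn Lemma 3.3 into a single linear inequality that holds for all hyperbolicity cones of degree at most $k$.

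**Lemma 4.1.** *There is a finite signed measure $\sigma$ on $D\times D$ with $\int P(s-t)\,d\sigma<0$ such that*
$$
\int\langle A(s),B(t)\rangle\,d\sigma(s,t)\ge0
$$
*whenever $\Lambda$ is a hyperbolicity cone of degree at most $k$, and $A\colon D\to\Lambda^*$, $B\colon D\to\Lambda$ are polynomial maps of degree at most $d$.*

*Proof.* Let $W$ be the space of polynomials of degree at most $d$ on $\mathbb R^4$. Let $\delta_t\in W^*$ be evaluation at $t$, and let $e_0\in W^*$ be the mean over $D$.

Let $\mathcal H$ be the set of forms $q$ on $W^*$ of degree at most $k$ that are hyperbolic with respect to $e_0$, satisfy $q(e_0)=1$, and have $\delta_t\in\Lambda(q)$ for all $t\in D$. The point $e_0$ is interior to the cone generated by these $\delta_t$. So, on bounded sets, eigenvalues are bounded uniformly in $q\in\mathcal H$. Together with the continuity of roots, this shows that $\mathcal H$ is compact.

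Let $\mathcal K$ consist of those $M\in W\otimes W$ for which there is $q\in\mathcal H$ with $M(s,\cdot)\in\Lambda(q)^*$ for all $s\in D$. If $q_l\to q$ in $\mathcal H$, then each interior point of $\Lambda(q)$ lies in $\Lambda(q_l)$ for large $l$. Hence $\mathcal K$ is a closed cone. Its elements are nonnegative on $D\times D$, so it has a compact base and its convex hull is closed.

We claim that $P(s-t)\notin\operatorname{conv}\mathcal K$. Otherwise, $P(s-t)=\sum_lM_l(s,t)$ is a finite sum of elements of $\mathcal K$, with associated forms $q_l$. Take
$$
\Lambda=\Lambda\Big(\prod_lq_l\Big)=\bigcap_l\Lambda(q_l),\qquad(\Phi y)(s)=\sum_l\langle M_l(s,\cdot),y\rangle,\qquad B(t)=\delta_t .
$$
This contradicts Lemma 3.3 and proves the claim. A separating linear functional can be represented by a signed measure $\sigma$ on $D\times D$.

It remains to check that the kernels in the statement belong to $\mathcal K$. Write $\Lambda=\Lambda(q)$ and $B(t)=T\delta_t$ with $T$ linear. If $Te_0\in\operatorname{int}\Lambda$, then $q\circ T/q(Te_0)$ lies in $\mathcal H$ and has cone $T^{-1}\Lambda$. Its dual cone contains $T^*A(s)$, as required. In general, add a small interior vector to $B$ and use the closedness of $\mathcal K$. $\square$

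Fix a probability density $\chi\in C_c^\infty(\mathbb R^4)$ supported in $\frac14D$. We take its support so small that $\psi=\chi*\chi$ satisfies
$$
\iiint P(s-t-u+u')\,\psi(u)\psi(u')\,du\,du'\,d\sigma(s,t)<0. \tag{4.1}
$$
For $0<h\le1/3$, a subscript $h$ denotes convolution with $h^{-4}\chi(\cdot/h)$ in the last variable.

Let $\Lambda$ be a pointed hyperbolicity cone of degree at most $k$. Let
$$A\colon[0,1]^n\times\mathbb R^4\to\Lambda^*,\qquad B\colon[0,1]^{4\times n}\times\mathbb R^4\to\Lambda$$
be bounded, measurable and compactly supported. Define
$$
\mathcal L(A,B)=\iiiint\big\langle A_h(x,b+ax+hs),B_h(a,b+ht)\big\rangle\,d\sigma(s,t)\,db\,da\,dx,
$$
where $b$ ranges over $\mathbb R^4$.

Any $e\in\operatorname{int}\Lambda$ determines the Euclidean norm $|y|=(\sum\lambda_i(y)^2)^{1/2}$ and its dual norm. We have $|e|,|{\operatorname{tr}}|\le\sqrt k$. Moreover,
$$
|y|\le\operatorname{tr}y\quad(y\in\Lambda),\qquad|\alpha|\le\alpha(e)\quad(\alpha\in\Lambda^*), \tag{4.2}
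$$
and, for arbitrary $y$ and $\alpha$,
$$
|y|\,e\pm y\in\Lambda,\qquad|\alpha|\operatorname{tr}\pm\alpha\in\Lambda^*. \tag{4.3}
$$

**Lemma 4.2.** *Put $\phi(x)=\|A(x,\cdot)\|_{L^2}$ and $\theta(a)=\|B(a,\cdot)\|_{L^2}$. For every choice of $e$,*
$$
-\mathcal L(A,B)\le c\,h^{(n-1)/4}|\log h|^{2n+2}\,\|\phi\|_{L^{4/3}}\|\theta\|_{L^{4/3}} .
$$

*Proof.* *Step 1: Taylor approximation.* For $X\in L^2(\mathbb R^4)$, write
$$[X]^2=\int\min(1,|h\xi|)^{2d+2}|\hat X(\xi)|^2\,d\xi .$$
We claim that, if $X,Z\in L^2(\mathbb R^4)$ take values in $\Lambda^*$ and $\Lambda$, respectively, then
$$
-\iint\langle X_h(b+hs),Z_h(b+ht)\rangle\,d\sigma\,db\le c\big([X]\,\|Z\|_{L^2}+\|X\|_{L^2}\,[Z]\big). \tag{4.4}
$$

Let $T_b^X$ be the Taylor polynomial of degree $d$ of $s\mapsto X_h(b+hs)$ at $0$. Put
$$
r_X(b)=\max_{s\in D}|X_h(b+hs)-T^X_b(s)|,\qquad m_X(b)=\max_{s\in D}|X_h(b+hs)| .
$$
The Fourier transform in $b$ of the Taylor remainder is
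$$
\hat X(\xi)\,\hat\chi(h\xi)\Big(e^{ih\xi\cdot s}-\sum_{l\le d}\frac{(ih\xi\cdot s)^l}{l!}\Big).
$$
Since $\hat\chi$ decays rapidly, this expression and its $s$-derivatives up to order three are bounded on $D$ by $c\min(1,|h\xi|)^{d+1}|\hat X(\xi)|$. The embedding $H^3(D)\subset C(D)$ and Plancherel's theorem give $\|r_X\|_{L^2}\le c[X]$. In the same way, $\|m_X\|_{L^2}\le c\|X\|_{L^2}$.

By (4.3), the polynomials $T_b^X+r_X(b)\operatorname{tr}$ and $T_b^Z+r_Z(b)e$ map $D$ into $\Lambda^*$ and $\Lambda$. By Lemma 4.1, the inner integral in (4.4) is therefore at least
$$-c\,(r_Xm_Z+m_Xr_Z+r_Xr_Z)(b).$$
Integrating in $b$ proves (4.4).

*Step 2: Smoothing both factors.* For $0\le j\le n$, split $x=(x',x'')$ after the first $j$ coordinates, and split $a=(a',a'')$ after the first $j$ columns. Put
$$
X(b)=\int A(x',x'',b+a'x')\,dx',\qquad Z(b)=\int B(a',a'',b-a''x'')\,da'' .
$$
These functions depend on the parameters $(a',x'')$. A translation in $b$ shows that $-\mathcal L(A,B)$ is the integral of the left side of (4.4) over these parameters.

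Since $\min(1,|h\xi|)^{2d+2}\le|h\xi|^l$ for $0\le l\le n$, Lemma 3.4 gives
$$
\int[X]^2\,da'\le c\,h^j\int\phi^2\,dx',\qquad\int[Z]^2\,dx''\le c\,h^{n-j}\int\theta^2\,da'' .
$$
Also, $\|X\|_{L^2}\le\int\phi\,dx'$ and $\|Z\|_{L^2}\le\int\theta\,da''$. The Cauchy–Schwarz inequality now yields
$$
-\mathcal L(A,B)\le c\,(I_j+I_j'), \tag{4.5}
$$
where
$$
I_j=h^{j/2}\int\Big(\int\phi^2dx'\Big)^{1/2}dx''\cdot\Big(\int\Big(\int\theta\,da''\Big)^2da'\Big)^{1/2},
$$
$$
I_j'=h^{(n-j)/2}\Big(\int\Big(\int\phi\,dx'\Big)^2dx''\Big)^{1/2}\cdot\int\Big(\int\theta^2da''\Big)^{1/2}da' .
$$
Further applications of the same inequality give
$$
I_{j+1}\ge h^{1/2}I_j,\qquad I_0=I_n'=\|\phi\|_{L^1}\|\theta\|_{L^1},\qquad|\mathcal L(A,B)|\le c\,I_0. \tag{4.6}
$$

*Step 3: Choosing the split.* Put $\eta=h^{(n-1)/4}$, and assume for now that
$$
I_jI_j'\le9h^{n/2}=9h^{1/2}\eta^2\quad\text{for every }j. \tag{4.7}
$$
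We show that $-\mathcal L(A,B)\le c\eta$.

If $I_0\le\eta$, this follows from (4.6). It also follows if $I_n>\eta$, because then $I_0=I_n'\le9\eta$. In the remaining case, let $j\ge1$ be the first index with $I_j\le\eta$. By (4.6), $I_j\ge h^{1/2}\eta$. Hence $I_j'\le9\eta$, and (4.5) applies.

*Step 4: Reduction to (4.7).* Normalize $\|\phi\|_{L^{4/3}}=\|\theta\|_{L^{4/3}}=1$. We partition the $x$-cube and the $a$-cube, and use the bilinearity of $\mathcal L$.

Discard the set where $\phi\le\eta$ or $\phi>\eta^{-3}$. The integral of $\phi$ over this set is at most $2\eta$. Split the rest into $\mathcal O(|\log h|)$ sets on which $\lambda/2<\phi\le\lambda$ for some $\lambda$. Let $g$ be the restriction of $\phi$ to one of them, and let $\mu=\int g$. Then $(\lambda/2)^{1/3}\mu\le1$.

For each $j$, put $g_j(x'')=\int g\,dx'$. Discard the points where some $g_j\le\eta$, which removes mass at most $(n+1)\eta$. Split the remainder into $\mathcal O(|\log h|^n)$ pieces on which $\tau_j/2<g_j\le\tau_j$ for all $j$, with $\tau_0=\lambda$. The restriction $\tilde g$ of $g$ to such a piece satisfies
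$$
\int\Big(\int\tilde g\,dx'\Big)^2dx''\le\tau_j\mu
$$
and
$$
\int\Big(\int\tilde g^2dx'\Big)^{1/2}dx''\le(\lambda\tau_j)^{1/2}\,\big|\{g_j>\tau_j/2\}\big|\le2\mu\,(\lambda/\tau_j)^{1/2}.
$$
On this piece, the two factors of $I_jI_j'$ that involve $\phi$ have product at most $2\lambda^{1/2}\mu^{3/2}\le3$.

Treat $\theta$ in the same way, using integrals over $a''$. We obtain $\mathcal O(|\log h|^{2n+2})$ pairs of pieces, each satisfying (4.7). By (4.6), the discarded sets contribute at most $c\eta|\log h|$. Step 3 completes the proof. $\square$

**Theorem 4.3.** *Let $d>30$, $m\ge4$ and $0<\varepsilon\le1/2$. If $K_m\subset C\subset C_\varepsilon$ and $C$ is described by $N$ hyperbolic constraints of degree at most $k$, then*
$$
N\ge c(d,k)\,\varepsilon^{-(d-30)/4}.
$$

*Proof.* We may assume that $\varepsilon$ is small. Write $C$ as in (2.1). After dividing each $E_i$ by $\Lambda_i\cap(-\Lambda_i)$, we may assume that each $\Lambda_i$ is pointed.

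The dual of $\{y:L_iy\in\Lambda_i\text{ for all }i\}$ is the closure of $\sum_iL_i^*\Lambda_i^*$. For every $(x,z)\in\Omega$, this dual cone contains the functional
$$
y\mapsto(\Phi y)(x,z)+\frac{\varepsilon}{1-\varepsilon}\,\beta(\Phi y).
$$
Choose sufficiently fine finite nets of points $(x,z)$ and of parameters $(a,b)$. Lift the corresponding polynomials (3.2), and approximate the corresponding functionals by elements of $\sum_iL_i^*\Lambda_i^*$. This gives piecewise constant maps $A_i(x,z)\in\Lambda_i^*$ and $B_i(a,b)\in\Lambda_i$ such that the functions $M_i=\langle A_i,B_i\rangle\ge0$ satisfy
$$
\Big|\sum_{i=1}^NM_i(x,z;a,b)-P(z-b-ax)\Big|\le c\,\varepsilon. \tag{4.8}
$$
Extend $A_i$ and $B_i$ by zero in $z$ and $b$.

Next we choose a norm for each $i$, by the determinant maximization argument of D. R. Lewis [17]. Write $\Lambda_i=\Lambda(q_i)$, and fix $v\in\operatorname{int}\Lambda_i$. Let $e$ maximize $q_i$ on the compact convex set
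$$
\Big\{v+\int gB_i\,da\,db:\ g\ge0,\ \|g\|_{L^4}\le1\Big\}\subset\operatorname{int}\Lambda_i .
$$
The first-order condition says that the trace with respect to $e$ is at most $k$ on this set. Hence $\|\operatorname{tr}B_i\|_{L^{4/3}}\le k$. By (4.2) and Hölder's inequality,
$$
\|B_i\|_{L^{4/3}}\le k,\qquad\|A_i\|_{L^{4/3}}\le\|M_i\|_{L^{4/3}}+\|\langle A_i,v\rangle\|_{L^{4/3}} .
$$

Apply Lemma 4.2 to $(A_i)_h$ and $(B_i)_h$. By Young's inequality, $\|X_h\|_{L^2}\le ch^{-1}\|X\|_{L^{4/3}}$ on $\mathbb R^4$. Letting $v\to0$, we obtain
$$
-\mathcal L\big((A_i)_h,(B_i)_h\big)\le c\,h^{(n-9)/4}|\log h|^{2n+2}\|M_i\|_{L^{4/3}}. \tag{4.9}
$$
Since the $M_i$ are nonnegative, Hölder's inequality and (4.8) give
$$
\sum_i\|M_i\|_{L^{4/3}}\le N^{1/4}\Big\|\sum_iM_i\Big\|_{L^{4/3}}\le c\,N^{1/4}. \tag{4.10}
$$

On the other hand, a translation in $b$ shows that $\sum_i\mathcal L((A_i)_h,(B_i)_h)$ is the integral of
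$$
\sum_iM_i\big(x,\,b+ax+h(s-t-u+u');\,a,b\big)
$$
against $\psi(u)\psi(u')\,du\,du'\,d\sigma(s,t)$, with $x,a,b$ ranging over their unit cubes. All the points involved lie in $\Omega$, because $h\le1/3$. By (4.1) and (4.8), this integral is at most $-c_0h^4+c_1\varepsilon$, with positive constants $c_0,c_1$.

Choose $h$ so that $c_0h^4=2c_1\varepsilon$. Then (4.9) and (4.10) give
$$
N\ge c\,h^{-(n-25)}|\log h|^{-8n-8}\ge c\,h^{-(d-30)} .
$$
This is the asserted bound. $\square$

### 4.2. An upper estimate for semidefinite constraints

We now show that the coefficient $1/4$ of $d$ in Theorem 4.3 cannot be increased. The next lemma is a polynomial counterpart of the Fefferman–Phong decomposition [8]. Cartis and Zhu [4] proved related statements, in which the weight of the quartic term depends on the coefficients.

**Lemma 4.4.** *There is a constant $c_d$ with the following property. If $T\in\Pi_3$ and $T+|x|^4\ge0$ on $\mathbb R^d$, then $T+c_d|x|^4$ is a sum of squares.*

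*Proof.* The sums of squares form a closed cone in $\Pi_4$. It therefore suffices to show that $L(T+c_d|x|^4)\ge0$ for each linear functional $L$ that is positive on nonzero squares and has $L(1)=1$. We construct a random vector $X$ whose moments agree with $L$ on $\Pi_3$ and which satisfies $\mathbb E|X|^4\le c_dL(|x|^4)$. This is enough, since
$$L(T)=\mathbb E\,T(X)\ge-\mathbb E|X|^4.$$

Put $\Theta=16L(|x|^4)$, $\mu=L(x)$ and $y=x-\mu$. After a rotation, $L(yy^T)=\operatorname{diag}(s_i^2)$ with $s_1\ge\dots\ge s_d>0$. Positivity on squares shows that $|\mu|^4$, $s_1^4$ and $L(|y|^4)$ are all at most $\Theta$. It also gives $|L(y_iy_jy_l)|\le\Theta^{1/2}s_l$.

Let $\mathbf e_i$ be the coordinate vectors, and let $S_{ijl}$ be the sum of the six permutations of $\mathbf e_i\otimes\mathbf e_j\otimes\mathbf e_l$. Then
$$
L(y^{\otimes3})=\sum_{i\le j\le l}t_{ijl}S_{ijl},\qquad|t_{ijl}|\le\Theta^{1/2}s_l .
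$$
Put $\tau=1/(3d^3)$. For each triple $i\le j\le l$, set
$$
\rho=\tau^3s_j^4/\Theta,\qquad\alpha=(\tau s_j^2/\rho)^{1/2},\qquad\alpha'=t_{ijl}/(\tau s_j^2).
$$
Then $\rho\alpha'^2\le\tau s_l^2$ and $|\alpha'|\le\alpha$.

Let $\zeta_1,\zeta_2$ be independent random signs. Define $X_{ijl}$ to be
$$\alpha\zeta_1\mathbf e_i+\alpha\zeta_2\mathbf e_j+\alpha'\zeta_1\zeta_2\mathbf e_l$$
with probability $\rho$, and zero otherwise. This vector has mean zero and third moment $t_{ijl}S_{ijl}$. Its covariance is at most $3\tau L(yy^T)$, and $\mathbb E|X_{ijl}|^4\le81\Theta/\tau$.

Take these vectors to be independent. Let $X$ be their sum, plus $\mu$, plus an independent centered Gaussian vector that supplies the missing covariance. Second and third central moments add under independence, so $X$ has the required properties. $\square$

**Theorem 4.5.** *For all $d,m\ge1$ and $0<\varepsilon\le1/2$, there is a cone $C$ with $K_m\subset C\subset C_\varepsilon$ that is described by at most $c(d,m)\,\varepsilon^{-d/4}$ semidefinite constraints of order at most $\binom{d+2}{2}$.*

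*Proof.* Take $\Omega=[-1,1]^d$, and let $\|f\|$ be the largest absolute value of a coefficient of $f$. There is $c_1$ such that $\|f\|\le c_1\beta(f)$ on $K_m$.

Put $g(\vartheta)=f(\cos\vartheta_1,\dots,\cos\vartheta_d)$, and let $T_\vartheta f$ be the cubic Taylor polynomial of $u\mapsto g(\vartheta+u)$ at $0$. There is $c_2$ such that
$$
|g(\vartheta+u)-T_\vartheta f(u)|\le c_2\|f\|\,|u|^4\quad\text{for all }\vartheta,u\in\mathbb R^d .
$$

Let $C$ consist of the $f\in\Pi_m$ such that $\|f\|\le c_1\beta(f)$ and
$$T_\vartheta f(u)+c_dc_1c_2\,\beta(f)|u|^4$$
is a sum of squares for every $\vartheta\in h\mathbb Z^d\cap[0,\pi]^d$. The first condition is a fixed finite set of linear inequalities. Each of the others is a semidefinite constraint on a Gram matrix of order $\binom{d+2}{2}$.

Lemma 4.4 gives $K_m\subset C$. Conversely, for $f\in C$, expansion at a nearest grid point gives $f\ge-ch^4\beta(f)$ on $\Omega$. Take $h$ to be a small multiple of $\varepsilon^{1/4}$. $\square$

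## 5. Application to least-squares problems

We return to (1.1) in its simplest discretized form. Let $U\subset C(\Omega)$ be a finite-dimensional Hilbert space containing $\Pi_m$. One example is a space of continuous finite elements of degree $m$ without boundary conditions. Consider

$$
\text{Minimize }\frac12\|u-u_d\|_U^2\quad\text{subject to }u\ge0\text{ in }\Omega,\ u\in U, \tag{5.1}
$$

and denote its solution by $\bar u$. For a convex cone $\mathcal C$ with $K\cap U\subset\mathcal C\subset U$, let $u_{\mathcal C}$ minimize the same objective over the closure of $\mathcal C$. The worst regularization error is
$$
\operatorname{err}(\mathcal C)=\sup_{\|u_d\|_U\le1}\|u_{\mathcal C}-\bar u\|_U .
$$

**Theorem 5.1.** *Let $\mathcal C$ be described by $N$ hyperbolic constraints of degree at most $k$.*

(i) *If $d\ge2$ and $m\ge6$, or if $d\ge3$ and $m\ge4$, then $\operatorname{err}(\mathcal C)>0$.*

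(ii) *If $d>30$ and $m\ge4$, then $\operatorname{err}(\mathcal C)\ge c(U,k)\,N^{-4/(d-30)}$.*

*Proof.* Put $\delta=\operatorname{err}(\mathcal C)$. The cone $C=\mathcal C\cap\Pi_m$ contains $K_m$, and it is described by $N$ hyperbolic constraints of degree at most $k$.

Let $f\in C$ with $\|f\|_U=1$, and take $u_d=f$. Then $u_{\mathcal C}=f$, so $f$ is within distance $\delta$ of $K\cap U$. If $\delta=0$, it follows that $C=K_m$, contrary to Theorem 3.1. This proves (i).

For (ii), we may assume that $\delta$ is small. All norms on $U$ are equivalent, and $\beta(g)\ge c\|g\|_U$ for $g\in K\cap U$. Hence $f\ge-c\delta$ on $\Omega$, while $\beta(f)$ is bounded below by a positive constant. Thus $C\subset C_{c\delta}$, and Theorem 4.3 applies. $\square$

## References

[1] M. F. Atiyah, R. Bott and L. Gårding, *Lacunas for hyperbolic differential operators with constant coefficients I*, Acta Math. **124** (1970), 109–189.

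[2] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom. **3** (2019), 128–151.

[3] H. H. Bauschke, O. Güler, A. S. Lewis and H. S. Sendov, *Hyperbolic polynomials and convex analysis*, Canad. J. Math. **53** (2001), 470–488.

[4] C. Cartis and W. Zhu, *Sufficiently regularized nonnegative quartic polynomials are sum-of-squares*, arXiv:2601.20418, 2026.

[5] M.-D. Choi, T.-Y. Lam and B. Reznick, *Real zeros of positive semidefinite forms I*, Math. Z. **171** (1980), 1–26.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, arXiv:1811.09649, 2018.

[8] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Natl. Acad. Sci. USA **75** (1978), 4673–4674.

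[9] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech. **8** (1959), 957–965.

[10] J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38** (2013), 248–264.

[11] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. **22** (1997), 350–377.

[12] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math. **60** (2007), 654–674.

[13] B. Jadamba, A. A. Khan and M. Sama, *Stable conical regularization by constructible dilating cones with an application to $L^p$-constrained optimization problems*, Taiwanese J. Math. **23** (2019), 1001–1023.

[14] A. A. Khan and M. Sama, *A new conical regularization for some optimization and optimal control problems: convergence analysis and finite element discretization*, Numer. Funct. Anal. Optim. **34** (2013), 861–895.

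[15] J. R. Lee, P. Raghavendra and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proc. 47th ACM Symposium on Theory of Computing, 2015, 567–576.

[16] A. S. Lewis, P. A. Parrilo and M. V. Ramana, *The Lax conjecture is true*, Proc. Amer. Math. Soc. **133** (2005), 2495–2499.

[17] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math. **63** (1978), 207–212.

[18] B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Math. Program. **186** (2021), 1–48.

[19] B. F. Lourenço, V. Roshchina and J. Saunderson, *Amenable cones are particularly nice*, SIAM J. Optim. **32** (2022), 2347–2375.

[20] ———, *Hyperbolicity cones are amenable*, Math. Program. **204** (2024), 753–764.

[21] T. Netzer and R. Sanyal, *Smooth hyperbolicity cones are spectrahedral shadows*, Math. Program. **153** (2015), 213–221.

[22] H. L. B. Ng and J. Saunderson, *Non-negative polynomials without hyperbolic certificates of non-negativity*, preprint, 2025.

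[23] OpenAI, *A nonspectrahedral hyperbolicity cone*, preprint, 2026, github.com/openai/math.

[24] ———, *An exact semidefinite lift of a nonspectrahedral hyperbolicity cone*, preprint, 2026, github.com/openai/math.

[25] B. Reznick, *On Hilbert's construction of positive polynomials*, arXiv:0707.2156, 2007.

[26] J. Saunderson, *Certifying polynomial nonnegativity via hyperbolic optimization*, SIAM J. Appl. Algebra Geom. **3** (2019), 661–690.

[27] ———, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim. **30** (2020), 1033–1047.

[28] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. **2** (2018), 26–44.

[29] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.

[30] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.
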